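# A duality-free proof of the strong solvability theorem for interval linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hladík proved that an interval linear system with $k$ equations, any number of inequalities, and both free and non-negative variables is strongly solvable exactly when $2^k$ explicit real systems are solvable. As usual, the coefficients vary independently in their intervals. We give a short self-contained proof of the full theorem. It needs no theorem of the alternative, no separating hyperplane and no description of weak solutions. Sufficiency holds because a convex set meeting every closed orthant contains the origin. Necessity holds because finitely generated cones are closed and a segment is connected.

Keywords: *Interval linear system, strong solvability, convex cone.*

## 1 Introduction

An interval linear system is strongly solvable if it has a solution however its coefficients are chosen from their intervals. Finite criteria for this property were found by Rohn for equations [5, 7] and by Rohn and Kreslová for inequalities [9]; see also [8]. Hladík [2, Theorem 4] unified them in one criterion for mixed systems.

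His proof passes to a dual interval system by the Farkas lemma. It then describes the weak solutions of that system by combining the theorems of Oettli–Prager [4] and Gerlach [1], removes the resulting absolute values orthant by orthant, and returns by the Farkas lemma again. The later extension to forall-exists solvability [3, Proposition 8] takes the same route.

In this note we prove the criterion without any of these results and without forming a dual system. The key step is Lemma 3: in an unsolvable system, two non-negative variables with columns $u$ and $-v$ can be merged into one free variable, with a column between $u$ and $v$, so that the system stays unsolvable. We have not found this argument in the literature.

The other ingredients are known, and we include their short proofs. Lemma 1 is a geometric form of an existence theorem of Rohn [6], and our proof of sufficiency is his argument for equations [7, 8] with the inequalities carried along. Lemma 2 is classical and is proved by Carathéodory's reduction.

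We use the following notation. An interval matrix $\boldsymbol{M}=[\underline{M},\overline{M}]$ consists of all real matrices $M$ with $\underline{M}\le M\le\overline{M}$ entrywise, and interval vectors are the case of one column. If $\boldsymbol{M}$ has $k$ rows and $s\in\{\pm1\}^k$, we put

$$T_s:=\operatorname{diag}(s),\quad M_c:=\tfrac12(\underline{M}+\overline{M}),\quad M_\Delta:=\tfrac12(\overline{M}-\underline{M}),\quad M_s:=M_c+T_sM_\Delta .$$

Then $M_s\in\boldsymbol{M}$, and $|M-M_c|\le M_\Delta$ gives

$$T_sM_{-s}\le T_sM\le T_sM_s\qquad\text{for all } M\in\boldsymbol{M}. \tag{1}$$

We write $\operatorname{conv}$ for the convex hull, and $\operatorname{cone}(\dots)$ for the set of non-negative linear combinations of the listed vectors and of the members of the listed sets.

## 2 Strong solvability of a general interval linear system

Take interval matrices $\boldsymbol{A},\boldsymbol{B},\boldsymbol{C},\boldsymbol{D}$ of sizes $k\times m$, $k\times n$, $\ell\times m$, $\ell\times n$, and interval vectors $\boldsymbol{b},\boldsymbol{d}$ of lengths $k,\ell$. A *realization* of the interval system

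$$\boldsymbol{A}x+\boldsymbol{B}y=\boldsymbol{b},\quad \boldsymbol{C}x+\boldsymbol{D}y\le\boldsymbol{d},\quad x\ge0 \tag{2}$$

is a real system obtained by choosing $A\in\boldsymbol{A}$, $B\in\boldsymbol{B}$, $C\in\boldsymbol{C}$, $D\in\boldsymbol{D}$, $b\in\boldsymbol{b}$ and $d\in\boldsymbol{d}$. The system (2) is *strongly solvable* if all its realizations are solvable.

Any block may be absent, and for $k=0$ there is a single, empty, sign vector. The criteria of [5], [7] and [9] are the cases $\ell=n=0$, $\ell=m=0$ and $k=m=0$ of the following statement.

**Theorem 1** (Hladík [2, Theorem 4])**.** *Strong solvability of* (2) *is equivalent to the solvability, for all* $s\in\{\pm1\}^k$*, of*

$$A_sx+B_sy^1-B_{-s}y^2=b_{-s}, \tag{3a}$$

$$\overline{C}x+\overline{D}y^1-\underline{D}y^2\le\underline{d}, \tag{3b}$$

$$x,\,y^1,\,y^2\ge0. \tag{3c}$$

We prove sufficiency one equation at a time, and necessity one free variable at a time.

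### 2.1 Sufficiency

**Lemma 1.** *Let* $R\subseteq\mathbb{R}^k$ *be convex. If for each* $s\in\{\pm1\}^k$ *some* $r\in R$ *satisfies* $T_sr\le0$*, then* $0\in R$.

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Given $s'\in\{\pm1\}^{k-1}$, take the points of $R$ provided for $(s',1)$ and $(s',-1)$. Their last entries are $\le0$ and $\ge0$, so the segment joining them contains a point $(r',0)$. The sign conditions on the other entries hold at both ends, so $T_{s'}r'\le0$. Hence the induction hypothesis applies to the convex set $\{r';\ (r',0)\in R\}$. □

*Proof of sufficiency in Theorem 1.* Fix a realization, and define the convex sets

$$P:=\{(x,y);\ Cx+Dy\le d,\ x\ge0\},\qquad R:=\{Ax+By-b;\ (x,y)\in P\}.$$

Given $s$, take a solution $x,y^1,y^2$ of (3) and put $y:=y^1-y^2$. By (3) and (1),

$$\begin{aligned}
Cx+Dy&\le\overline{C}x+\overline{D}y^1-\underline{D}y^2\le\underline{d}\le d,\\
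T_s(Ax+By-b)&\le T_s(A_sx+B_sy^1-B_{-s}y^2-b_{-s})=0 .
\end{aligned}$$

Thus $(x,y)\in P$, and $R$ contains a point $r$ with $T_sr\le0$. Lemma 1 gives $0\in R$, so the realization is solvable. □

The argument remains valid if $P$ is replaced by the convex hull of the $2^k$ points $(x,y^1-y^2)$ just used, which is a subset of $P$. So it also proves the next result, which is obtained in [2] by a third application of the Farkas lemma.

**Corollary 1** (Hladík [2, Theorem 5])**.** *Suppose that* $x_s,y^1_s,y^2_s$ *solves* (3) *for each* $s\in\{\pm1\}^k$*. Then the convex hull of the points* $(x_s,y^1_s-y^2_s)$ *contains a solution of every realization of* (2).

### 2.2 Necessity

**Lemma 2.** *For any* $g_1,\dots,g_p\in\mathbb{R}^q$*, the set* $\operatorname{cone}(g_1,\dots,g_p)$ *is closed.*

*Proof.* If the $g_i$ are linearly independent, the cone is the image of a closed orthant under an injective linear map, so it is closed. Otherwise $\sum\mu_ig_i=0$ with some $\mu_i>0$. In a combination $\sum\lambda_ig_i$ with $\lambda\ge0$, replace $\lambda$ by $\lambda-t\mu$, where $t:=\min\{\lambda_i/\mu_i;\ \mu_i>0\}$. The sum is unchanged, the coefficients stay non-negative, and one of them vanishes. So the cone is a union of $p$ cones with $p-1$ generators each, and it is closed by induction. □

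**Lemma 3.** *Let* $G\subseteq\mathbb{R}^q$ *be finite and let* $u,v,h\in\mathbb{R}^q$*. If* $h\notin\operatorname{cone}(G,u,-v)$*, then* $h\notin\operatorname{cone}(G,w,-w)$ *for some* $w\in\operatorname{conv}\{u,v\}$.

*Proof.* Put

$$N:=\operatorname{cone}(G,u,-v,-h).$$

Then $h\notin N$, since otherwise $(1+\tau)h\in\operatorname{cone}(G,u,-v)$ for some $\tau\ge0$.

The sets $N$ and $-N$ are closed by Lemma 2, and they contain $u$ and $v$, respectively. The segment $\operatorname{conv}\{u,v\}$ is connected, so they cannot partition it. Hence it has a point $w$ that lies in both sets or in neither.

If $w$ lies in both, then $\operatorname{cone}(G,w,-w)\subseteq N$, so this cone misses $h$.

If $w$ lies in neither, suppose that $h=g+\eta w$ with $g\in\operatorname{cone}(G)$ and $\eta\in\mathbb{R}$. Then $\eta\ne0$ because $h\notin N$, and $-\eta w=g-h\in N$. This puts $w$ in $N$ or in $-N$, a contradiction. □

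*Proof of necessity in Theorem 1.* Suppose that (3) is unsolvable for some $s$. Let $G$ be the set of columns of $\begin{pmatrix}A_s&0\\ \overline{C}&I_\ell\end{pmatrix}$, where the identity block supplies slack variables for (3b), and write

$$(u_1\ \cdots\ u_n):=\begin{pmatrix}B_s\\ \overline{D}\end{pmatrix},\qquad (v_1\ \cdots\ v_n):=\begin{pmatrix}B_{-s}\\ \underline{D}\end{pmatrix},\qquad h:=\begin{pmatrix}b_{-s}\\ \underline{d}\end{pmatrix}.$$

The assumption says that

$$h\notin\operatorname{cone}(G,u_1,-v_1,\dots,u_n,-v_n).$$

For $j=1,\dots,n$ in turn, apply Lemma 3 to the pair $u_j,-v_j$, taking all the other current generators as the finite set. This yields $w_j\in\operatorname{conv}\{u_j,v_j\}$ such that

$$h\notin\operatorname{cone}(G,w_1,-w_1,\dots,w_n,-w_n). \tag{4}$$

Define $\begin{pmatrix}B\\ D\end{pmatrix}:=(w_1\ \cdots\ w_n)$. Every entry lies between the endpoints of its own interval, so $B\in\boldsymbol{B}$ and $D\in\boldsymbol{D}$. Now (4) says that the realization

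$$A_sx+By=b_{-s},\quad \overline{C}x+Dy\le\underline{d},\quad x\ge0$$

has no solution. Hence (2) is not strongly solvable. □

**Example 1.** The point $w$ in Lemma 3 may have to be interior to the segment. For the equation $[-1,2]\,y=1$ and $s=-1$, the system (3) reads $-y^1-2y^2=1$, $y^1,y^2\ge0$, and is unsolvable. Here $u=-1$, $v=2$, $h=1$ and $N=(-\infty,0]$. The proof selects $w=0$, which gives the only unsolvable realization.

## Conclusion

We proved Hladík's criterion in its full generality from convexity, the closedness of finitely generated cones and the connectedness of a segment. Both directions choose a point on a segment. A segment between two candidate solutions makes one more equation hold, and a segment between two columns restores one more free variable. The Farkas lemma and the theory of weak solutions are not needed, and the convex hull statement requires no separate proof.
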